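# On Distributed Competitive Prediction and the Quadratic Gaussian Two-Encoder Problem with Feedforward

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a set of predictors for a memoryless Gaussian vector source with nonsingular covariance $K$. The set is indexed by $(j_1,\ldots,j_L)$, and $j_i$ is chosen at rate $R_i$ by an encoder that sees only the $i$th component of the data. For $L=1$ this is the competitive prediction problem of Weissman and Merhav. For $L\ge2$ it is multiterminal source coding in which all past source symbols are fed forward to the decoder. We solve the problem for two scalar sources under an arbitrary matrix constraint $D$ on the mean squared error. The triple $(R_1,R_2,D)$ is achievable if and only if some covariance matrix of determinant $e^{-2(R_1+R_2)}\det K$ lies below $D$ and below the two error covariances that the encoders could attain alone. This covers individual distortion constraints and every linear function of the two sources. The region is attained by linear filtering and scalar quantization, without binning. The converse rests on a new extremal inequality. Although the source is memoryless, the rate saved by observing its past can be arbitrarily large. Finally, for any $L$ and all sufficiently small individual distortions, the minimum sum rate is shown to equal the Shannon lower bound. Without feedforward this happens only for independent sources.

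*Index Terms:* Competitive prediction, dependence balance, extremal inequality, feedforward, multiterminal source coding, Shannon lower bound.

## 1 Introduction

Weissman and Merhav [20] asked how to choose a set of $e^{nR}$ predictors so that its best member does well on a given source. Their problem is equivalent to lossy source coding with a decoder that sees each source symbol after reconstructing it, now called source coding with feedforward [16]. One of their findings was counter-intuitive. For a memoryless Gaussian source, nothing is lost by using predictors that ignore the past, namely the words of a rate-distortion code-book. They closed by asking when predictor sets induced by code-books are strictly suboptimal.

Selecting the best predictor requires access to all of the data. In this work the data are held at separate locations, and each location selects one coordinate of the predictor's index. With predictors that ignore the past, this is the multiterminal source coding problem of Berger and Tung. We ask what can be achieved by predictors that use it.

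Much is known about Gaussian sources without feedforward. Oohama [12] and Wagner, Tavildar and Viswanath [19] determined the two-encoder region under individual distortion constraints. It shows that separate encoding needs strictly more rate than joint encoding, although the gap tends to zero at high resolution [21]. For positively correlated sources, [19] also treats linear functions whose coefficients have the same sign. For opposite signs, lattice codes can beat the Berger–Tung scheme [8], and the rate has been approximated within a bounded gap [10, 18].

With feedforward, the earlier work that we know of concerns a single observer of the source. Feedforward does not lower the Wyner–Ziv function [11], but it does help in multiple description coding [14, 17]. Closest to the present work is that of Pradhan [14], who attained the Gaussian point-to-point and two-description limits by linear schemes dual to the feedback code of Schalkwijk and Kailath [15].

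Our main result is the complete region for two correlated memoryless scalar Gaussian sources, when the decoder sees the past of both. It is given by one determinant maximization, and it holds for every quadratic loss. It may be viewed as a source coding counterpart of Ozarow's solution of the Gaussian multiple access channel with feedback [13]. We also prove that for any number of memoryless Gaussian sources with nonsingular covariance, feedforward removes the entire sum-rate cost of separate encoding once the individual distortions are below a positive threshold. In that range, predictor sets induced by code-books are strictly suboptimal whenever the sources are dependent.

Section 2 fixes notation. Section 3 presents and discusses the results for two encoders, and Section 4 does so for many encoders. The proofs are in Sections 5 and 6. Section 7 lists open problems.

## 2 Notation, Conventions, and Preliminaries

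Logarithms are natural. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $u_i$ for the $i$th standard basis vector. For a random vector $S$, $\operatorname{mmse}(S|V)$ is the covariance *matrix* of $S-E[S|V]$.

The source $X_1,X_2,\ldots$ is i.i.d. $N(0,K)$ in $\mathbb R^L$, with $K\succ0$. Its components are $X_{i,t}$, and $X_i^n=(X_{i,1},\ldots,X_{i,n})$. For $r\ge0$ let

$$A_i(r)\stackrel{\rm def}{=}\Big(K^{-1}+\frac{e^{2r}-1}{K_{ii}}\,u_iu_i^\top\Big)^{-1}.\tag{1}$$

This is the error covariance of the whole vector given a Gaussian observation of component $i$ that carries $r$ nats. Its $(i,i)$ entry is $e^{-2r}K_{ii}$. The identity

$$\det(A^{-1}+c\,ww^\top)=(1+c\,w^\top Aw)/\det A\tag{2}$$

gives $\det A_i(r)=e^{-2r}\det K$.

Let $S$ have finite second moment and let $Y_\gamma=\sqrt\gamma\,S+N$, where $N\sim N(0,I)$ is independent of $(S,V)$. The I-MMSE relation [3] is

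$$I(S;Y_\gamma)=\frac12\int_0^\gamma\operatorname{tr}\operatorname{mmse}(S|Y_s)\,ds.\tag{3}$$

Estimating $S-E[S|V]$ linearly from $Y_\gamma-\sqrt\gamma E[S|V]$ shows that, for $A\succ0$,

$$\operatorname{mmse}(S|V)\preceq A\quad\Longrightarrow\quad\operatorname{mmse}(S|V,Y_\gamma)\preceq(A^{-1}+\gamma I)^{-1}.\tag{4}$$

We use two results on coding *without* feedforward, only for comparison. Let $L=2$, with unit variances and correlation $0<\rho<1$. By [19, Theorem 1], distortions $d_1,d_2$ require

$$R_1+R_2\ge\frac12\log\frac{1-\rho^2}{d_1d_2}+\frac12\log\frac{1+\sqrt{1+4\rho^2d_1d_2/(1-\rho^2)^2}}{2},\tag{5}$$

and this is tight when $d_1=d_2\le1$. By [19, Lemma 3], the sum rate for reproducing the sum of the sources at distortion $d$ is the infimum of $\frac12\log(\det K/\det\Delta)$ over all $\Delta$ such that $\Delta^{-1}-K^{-1}$ is diagonal and nonnegative and $(1,1)\Delta(1,1)^\top\le d$.

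## 3 Distributed Competitive Predictability with Two Encoders

### A Distributed Competitive Predictability Defined

A predictor $F$ is a sequence of measurable maps $F_t:(\mathbb R^L)^{t-1}\to\mathbb R^L$. For $\mathbf R=(R_1,\ldots,R_L)\ge0$, an $(n,\mathbf R)$-*scheme* consists of encoders $J_i=f_i(X_i^n)$, the $i$th taking at most $e^{nR_i}$ values, and a predictor set $\{F^{j}\}$ indexed by the values of $J=(J_1,\ldots,J_L)$. Its *error matrix* is

$$\mathcal E=\frac1n\sum_{t=1}^nE\Big[\big(X_t-F^J_t(X^{t-1})\big)\big(X_t-F^J_t(X^{t-1})\big)^\top\Big].$$

Every quadratic loss has the form $\operatorname{tr}(W\mathcal E)$ with $W\succeq0$. In particular, the loss in predicting $c^\top X_t$ is $c^\top\mathcal Ec$. A *code-book scheme* is one whose predictors ignore $X^{t-1}$.

**Definition 1** *For $D\succ0$, the pair $(\mathbf R,D)$ is achievable if for every $\varepsilon>0$ there is a scheme with rates $R_i+\varepsilon$ and $\mathcal E\preceq D+\varepsilon I$.*

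For $L=1$ the best encoder selects the best predictor in the set, and the least achievable $D$ is the competitive predictability of [20].

### B Main Results

Define

$$\Psi(\mathbf R,D)\stackrel{\rm def}{=}\max\big\{\det\Delta:\ 0\preceq\Delta\preceq D,\ \ \Delta\preceq A_i(R_i)\text{ for all }i\big\}.\tag{6}$$

The maximizer describes the largest ellipsoid contained in $L+1$ given concentric ellipsoids.

**Theorem 1** *Let $L=2$. The pair $(\mathbf R,D)$ is achievable if and only if*

$$\Psi(\mathbf R,D)\ \ge\ e^{-2\sum_iR_i}\det K.\tag{7}$$

*Condition (7) is necessary for every $L$.*

For symmetric losses the optimization can be carried out by hand.

**Corollary 2** *Let $L=2$, with unit variances and correlation $0<\rho<1$. Fix the total rate $R=R_1+R_2>0$ and put*

$$\tau=\tanh(R/2),\qquad\eta=\frac{1-\rho\tau}{1+\rho\tau}.$$

*The least achievable losses for the difference of the sources, for their sum, and for the average of the two individual squared errors are, respectively,*

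$$d_-=2(1-\rho)e^{-R},\qquad d_+=2(1+\rho)\,\eta\,e^{-R},\qquad d_{\rm av}=\frac{e^{-R}}2\min_{\eta\le q\le1}\Big[(1+\rho)q+\frac{1-\rho}q\Big].$$

*The loss $d_{\rm av}$ equals the Shannon lower bound $\sqrt{1-\rho^2}\,e^{-R}$ if and only if $\tau\ge1/(1+\sqrt{1-\rho^2})$.*

The optimal schemes have two further properties.

**Corollary 3** *Let $L=2$ and let (7) hold. Then $(\mathbf R,D)$ is achieved by schemes for which the following also hold.*

1. *The index $J_i$ alone, together with the past of source $i$, predicts source $i$ with loss approaching $e^{-2R_i}K_{ii}$, the least possible at rate $R_i$.*
2. *The same asymptotic performance is obtained on every zero-mean i.i.d. source with covariance $K$.*

Thus protection against the loss of either index costs no rate, and the Gaussian source is the hardest one with a given covariance.

The converse part of Theorem 1 follows from a single-letter inequality.

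**Theorem 4** *Let $S\sim N(0,K)$ in $\mathbb R^L$, and let $V$ satisfy $I(S;V)<\infty$ and $\operatorname{mmse}(S|V)\preceq D$, where $D\succ0$. For each $i$, let $V_i$ be a function of $V$ such that $V_i-S_i-S$ is a Markov chain, and put $r_i=I(S;V_i)$. Then*

$$I(S;V)\ \ge\ \frac12\log\frac{\det K}{\Psi(\mathbf r,D)}.$$

No conditional independence among the $V_i$ is assumed.

### C Proof Ideas

The direct part starts from Pradhan's scheme [14]. Given a number $0<|z|<1$, which we call a pole, encoder $i$ describes $\sum_{s\ge0}z^sX_{i,1+s}$ to precision $|z|^n$. This costs $\log(1/|z|)$ nats per symbol. Using the past, the predictor can then track $\sum_{s\ge0}z^sX_{i,t+s}$ at each time $t$. This quantity is the current symbol plus a noise made of *future* symbols. Since the futures of the two sources are correlated, so are the two noises, and the poles control that correlation. Opposite signs, roots of unity and pole placement have related roles in feedback communication [2, 7, 13].

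A volume identity shows that the error determinant depends on the poles only through the total rate. It remains to control the shape of the error ellipsoid. To do so we replace each pole by its $k$th roots and let one encoder retain only some of them. The resulting error matrix is trapped on a line segment, and the volume identity locates it there.

For the converse, we associate with each description a matrix whose trace is twice its mutual information with the source. The matrix increases when the description is refined. The distortion constraint and the individual indices each bound it from below in certain directions. These include the directions in which the largest inscribed ellipsoid touches the given ones, and the optimality condition for that ellipsoid, as in John's theorem [6], combines the bounds into a bound on the trace. The use of optimality conditions to prove Gaussian extremality is familiar (e.g., [9]). The directional bound builds on the single-crossing property of the MMSE [1, 4].

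### D Discussion of Results

*The value of the past.* For code-book schemes, (5) gives the average loss $e^{-R}\sqrt{1-\rho^2+\rho^2e^{-2R}}$. This exceeds the Shannon lower bound at every rate, whereas $d_{\rm av}$ meets the bound from a finite rate onward.

For the sum of the sources, the second result quoted in Section 2 gives a code-book loss asymptotic to $2\sqrt{1-\rho^2}\,e^{-R}$ as $R\to\infty$. Corollary 2 gives $d_+\sim2(1-\rho)e^{-R}$. The past therefore saves

$$\frac12\log\frac{1+\rho}{1-\rho}$$

nats per symbol at high resolution, and this is unbounded as $\rho\to1$. For the difference, $d_-$ is half the loss $4(1-\rho)e^{-R}$ of the lattice scheme in [8, Theorem 3.1].

*Test channels.* Any $0\prec\Delta\prec K$ equals $\operatorname{mmse}(S|U)$ for $S\sim N(0,K)$ and $U=S+N$, where $N$ is Gaussian and independent of $S$. The constraint $\Delta\preceq A_i(R_i)$ reads $R_i\le I(S_i;U_i)$, and $\det\Delta=e^{-2(R_1+R_2)}\det K$ reads $R_1+R_2=I(S;U)$. Moreover,

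$$I(S_1;U_1)+I(S_2;U_2)-I(S;U)=I(U_1;U_2)-I(N_1;N_2).\tag{8}$$

Such rates therefore exist exactly when $I(N_1;N_2)\le I(U_1;U_2)$. The Berger–Tung scheme uses independent noises. With feedforward, the noises may be correlated with either sign, provided they are no more dependent than the descriptions. This is an analogue of the dependence balance constraint of Hekstra and Willems [5].

*Autoregressive sources.* Suppose that each component equals a known function of its own past plus an innovation, and that the innovation vectors are i.i.d. $N(0,K)$. Each encoder can compute its own innovations, and the predictor can compute all past ones. As in [20], the problem is then equivalent to that for the innovations, and Theorem 1 applies.

## 4 Many Encoders: Attaining the Shannon Lower Bound

For $\mathbf d=(d_1,\ldots,d_L)>0$, let $R_{\rm ff}(\mathbf d)$ be the infimum of the total rates at which $\mathcal E_{ii}\le d_i+\varepsilon$, for all $i$, can be attained for every $\varepsilon>0$. Let $R_{\rm cb}(\mathbf d)$ be the same infimum over code-book schemes.

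**Theorem 5** *For every $L$ and every $K\succ0$ there is a $d_0>0$ such that, whenever $\max_id_i\le d_0$,*

$$R_{\rm ff}(\mathbf d)=\frac12\log\frac{\det K}{\prod_id_i}.\tag{9}$$

*If $K$ is not diagonal, then $R_{\rm cb}(\mathbf d)>R_{\rm ff}(\mathbf d)$ for all such $\mathbf d$.*

The right side of (9) is a lower bound even for one encoder that sees all the sources. With feedforward, then, the absence of a sum-rate penalty in the Slepian–Wolf theorem extends to Gaussian sources over a range of positive distortions. No symmetry or sign condition on $K$ is needed.

## 5 Proofs for Results in the Two-Encoder Setting

### A Linear Predictor Sets

In this subsection $L$ is arbitrary. A *design* is a tuple $Z=(Z_1,\ldots,Z_L)$ of finite, possibly empty subsets of $\{z\in\mathbb C:0<|z|<1\}$, each closed under conjugation. Put

$$r_i(Z)=\sum_{z\in Z_i}\log\frac1{|z|},\qquad\Theta_{i,z}(t)=\sum_{s\ge0}z^sX_{i,t+s}.$$

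The *state* $\Theta(t)$ is the real vector that lists $\Theta_{i,z}(t)$ for real $z\in Z_i$, and the real and imaginary parts of $\Theta_{i,z}(t)$ for one member of each conjugate pair. Define

$$\Delta_K(Z)=\operatorname{mmse}(X_t|\Theta(t)).$$

Adding poles can only decrease this matrix.

**Lemma 6** *Every design satisfies*

$$\det\Delta_K(Z)=e^{-2\sum_ir_i(Z)}\det K.\tag{10}$$

*If only $Z_i$ is nonempty, then $\Delta_K(Z)=A_i(r_i(Z))$.*

*Proof:* Since $\Theta_{i,z}(t)=X_{i,t}+z\Theta_{i,z}(t+1)$, we have

$$\Theta(t)=BX_t+P\,\Theta(t+1),\qquad|\det P|=e^{-\sum_ir_i(Z)},\tag{11}$$

for real matrices $B$ and $P$, and $\Theta(t+1)$ is independent of $X_t$. The covariance $Q$ of $\Theta(t)$ does not depend on $t$. It is nonsingular, because $K\succ0$ and distinct geometric sequences are linearly independent. Computing the determinant of the covariance of $(X_t,\Theta(t))$ by conditioning in each of the two orders gives

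$$\det K\,\det(PQP^\top)=\det Q\,\det\Delta_K(Z),$$

which is (10).

By (11), $\Delta_K(Z)^{-1}=K^{-1}+B^\top(PQP^\top)^{-1}B$. If only $Z_i$ is nonempty, the last term is a multiple of $u_iu_i^\top$, and (2) and (10) determine the multiple. $\square$

**Lemma 7** *For every design, $(\mathbf r(Z),\Delta_K(Z))$ is achievable. The $i$th encoder depends only on $Z_i$ and $n$, and the same schemes work for every zero-mean i.i.d. source with covariance $K$.*

*Proof:* Let $C\Theta(t)$ be the best linear estimate of $X_t$ from $\Theta(t)$. Its error covariance is $\Delta_K(Z)$. Let $\bar\Theta_{i,z}(t)=\sum_{s=0}^{n-t}z^sX_{i,t+s}$.

If $|\bar\Theta_{i,z}(1)|>n$ for some $z\in Z_i$, encoder $i$ sends an overflow symbol. Otherwise it sends the values $q_{i,z}(1)$ obtained by rounding the real and imaginary parts of $\bar\Theta_{i,z}(1)$ to multiples of $|z|^n$. One member of each conjugate pair suffices. The number of indices is at most

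$$1+\prod_{z\in Z_i}\big(2n|z|^{-n}+3\big)=e^{nr_i(Z)+O(\log n)}.$$

If any encoder overflows, the predictor outputs zero. Otherwise it computes

$$q_{i,z}(t+1)=\big(q_{i,z}(t)-X_{i,t}\big)/z$$

and outputs $Cq(t)$ at time $t$, with $q(t)$ arranged like $\Theta(t)$. This uses only $J$ and $X^{t-1}$.

The sequence $\bar\Theta$ obeys the same recursion, so $|q_{i,z}(t)-\bar\Theta_{i,z}(t)|\le|z|^{n-t+1}$. Also, $\Theta_{i,z}(t)-\bar\Theta_{i,z}(t)=z^{n-t+1}\Theta_{i,z}(n+1)$. Without overflow, the prediction error therefore differs from $X_t-C\Theta(t)$ by a term whose $L^2$ norm decays geometrically in $n-t$. Overflow has probability $O(n^{-2})$ by Chebyshev's inequality. It contributes $o(1)$ to $\mathcal E$, since the $\|X_t\|^2$ are uniformly integrable. Hence $\mathcal E\preceq\Delta_K(Z)+o(1)I$. $\square$

Let $Z^{1/k}$ be the design obtained by replacing every pole by all of its $k$th roots.

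**Lemma 8** *The design $Z^{1/k}$ has the same rates and the same matrix $\Delta_K$ as $Z$. Its state at time $t$ determines estimates $\hat X_{t+s}$, $0\le s<k$, whose errors are independent, each with covariance $\Delta_K(Z)$.*

*Proof:* The claim about rates is immediate. Put $\Theta^{(k)}_{i,z}(t)=\sum_{m\ge0}z^mX_{i,t+mk}$. For $w^k=z$,

$$\Theta_{i,w}(t)=\sum_{s=0}^{k-1}w^s\,\Theta^{(k)}_{i,z}(t+s).$$

As $w$ ranges over the $k$ roots, this is an invertible Vandermonde system. The state of $Z^{1/k}$ is thus equivalent to $(\Theta^{(k)}(t+s))_{0\le s<k}$. The $k$ pairs $(X_{t+s},\Theta^{(k)}(t+s))$ involve disjoint sets of source symbols, and each is distributed as $(X_t,\Theta(t))$ under $Z$. The remaining claims follow. $\square$

For $\Delta\succ0$, write $K\xrightarrow{\ \mathbf r\ }\Delta$ if for every $\varepsilon>0$ some design satisfies $\max_i|r_i(Z)-r_i|\le\varepsilon$ and $\Delta_K(Z)\preceq\Delta+\varepsilon I$. This relation is preserved under limits in $(\mathbf r,\Delta)$. By Lemma 7 it implies that $(\mathbf r,\Delta)$ is achievable.

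**Lemma 9** *If $K\xrightarrow{\ \mathbf r\ }\Sigma$ and $\Sigma\xrightarrow{\ \mathbf r'\ }\Delta$, then $K\xrightarrow{\ \mathbf r+\mathbf r'\ }\Delta$.*

*Proof:* Choose $Z$ and $Z'$ with rates within $\varepsilon$ of $\mathbf r$ and $\mathbf r'$, such that $\Delta_K(Z)\preceq(1+\varepsilon)\Sigma$ and $\Delta_\Sigma(Z')\preceq\Delta+\varepsilon I$. Let $\Theta'$ be the state of $Z'$, and let $C'$ be its optimal estimation matrix for a source of covariance $\Sigma$. Expand

$$X_t-C'\Theta'(t)=\sum_{s\ge0}\Gamma_sX_{t+s}.$$

The matrices $\Gamma_s$ decay geometrically, and $\sum_s\Gamma_s\Sigma\Gamma_s^\top=\Delta_\Sigma(Z')$.

Now apply the design $Z^{1/k}\cup Z'$ to the source of covariance $K$. For large $k$ the union is disjoint, so the rates add. With the estimates of Lemma 8, form

$$C'\Theta'(t)+\sum_{s<k}\Gamma_s\hat X_{t+s}.$$

This is a function of the state of the union. As an estimate of $X_t$, its error is

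$$\sum_{s<k}\Gamma_s(X_{t+s}-\hat X_{t+s})+\sum_{s\ge k}\Gamma_sX_{t+s}.$$

The first sum has covariance at most $(1+\varepsilon)\Delta_\Sigma(Z')$. The second tends to zero in $L^2$ as $k\to\infty$. Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

### B Proof of the Direct Part of Theorem 1

If (7) holds, scale the maximizer in (6) down until its determinant equals the right side of (7). The direct part then follows from the next lemma.

**Lemma 10** *Let $L=2$ and $r_1,r_2\ge0$. If $0\prec\Delta\preceq A_i(r_i)$ for $i=1,2$ and $\det\Delta=e^{-2(r_1+r_2)}\det K$, then $K\xrightarrow{\ \mathbf r\ }\Delta$.*

*Proof:* Rescale the sources to have unit variances and correlation $\rho\in(-1,1)$. Write $A_i=A_i(r_i)$.

*Case 1: one rate is zero.* Say $r_1=0$. Then $\Delta\preceq A_2$ and the determinants agree, so $\Delta=A_2$. Use the single pole $e^{-r_2}$ at encoder 2, or the empty design if $r_2=0$.

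*Case 2: both rates are positive and $A_2-\Delta$ is singular.* Put $\alpha_i=e^{-r_i}$ and $\nu_i=\alpha_i^2/(1-\alpha_i^2)$, so that $A_i^{-1}=K^{-1}+u_iu_i^\top/\nu_i$. The matrix $\Delta^{-1}-A_2^{-1}$ is positive semidefinite and singular. Its $(1,1)$ entry is at least $1/\nu_1$, because $\Delta\preceq A_1$. Hence, for some $\kappa\in\mathbb R$ and $\sigma>0$,

$$\Delta^{-1}=A_2^{-1}+\sigma^{-2}w_\kappa w_\kappa^\top,\qquad w_\kappa=(1,-\kappa)^\top.\tag{12}$$

By (2), the determinant condition is equivalent to

$$\sigma^2=\nu_1\,w_\kappa^\top A_2w_\kappa.\tag{13}$$

For any real $\kappa$, let $\Delta(\kappa)$ denote the matrix defined by (12) and (13).

We first find the values of $\kappa$ for which $\Delta(\kappa)\preceq A_1$. Equation (12) says that $\Delta^{-1}=K^{-1}+\operatorname{Cov}(N)^{-1}$, where $N_2$ has variance $\nu_2$ and $N_1-\kappa N_2$ is independent of $N_2$ with variance $\sigma^2$. Now $\operatorname{Cov}(N)^{-1}\succeq u_1u_1^\top/\nu_1$ holds exactly when $\operatorname{Var}N_1\le\nu_1$. So $\Delta(\kappa)\preceq A_1$ if and only if

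$$g(\kappa)\stackrel{\rm def}{=}\kappa^2\nu_2+\nu_1\,w_\kappa^\top A_2w_\kappa-\nu_1\le0.$$

The function $g$ is a strictly convex quadratic.

For real $0<|\beta|<1$, the design $Z_\beta=(\{\beta\},\{\alpha_2\})$ has state $X_t+N$, where $N$ is independent of $X_t$ and

$$\operatorname{Var}N_1=\frac{\beta^2}{1-\beta^2},\qquad\operatorname{Var}N_2=\nu_2,\qquad EN_1N_2=\frac{\rho\beta\alpha_2}{1-\beta\alpha_2}.$$

Thus $\Delta_K(Z_\beta)$ has the form (12), for some $\sigma$, with

$$\kappa=\kappa(\beta)\stackrel{\rm def}{=}\frac{\rho\beta\alpha_2}{\nu_2(1-\beta\alpha_2)}.$$

At $\beta=\pm\alpha_1$, Lemma 6 gives (13), and $\operatorname{Var}N_1=\nu_1$. Therefore $g(\kappa(\pm\alpha_1))=0$. If $\rho\ne0$, these are the two distinct roots of $g$. If $\rho=0$, then $g(\kappa)=(\nu_2+\nu_1\alpha_2^2)\kappa^2$. In either case, every $\kappa$ with $g(\kappa)\le0$ equals $\kappa(\beta)$ for some $|\beta|\le\alpha_1$. Since $\Delta(\kappa(\beta))$ is continuous in $\beta$, it suffices to treat $\beta\ne0$.

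Define a design $Z^{(k)}$ by giving encoder 2 all the $k$th roots of $\alpha_2$, and giving encoder 1 exactly $m_k$ conjugate pairs of $k$th roots of $\beta$. Since $|\beta|\le\alpha_1$, we can arrange that

$$\frac{2m_k}k\to\frac{r_1}{\log(1/|\beta|)}\le1.$$

Then $\mathbf r(Z^{(k)})\to(r_1,r_2)$. The design $Z^{(k)}$ contains $(\emptyset,\{\alpha_2\})^{1/k}$ and is contained in $Z_\beta^{1/k}$. By Lemmas 6 and 8,

$$A_2^{-1}\ \preceq\ \Delta_K(Z^{(k)})^{-1}\ \preceq\ \Delta_K(Z_\beta)^{-1}.$$

The two ends differ by a multiple of $w_\kappa w_\kappa^\top$. Consequently $\Delta_K(Z^{(k)})^{-1}=A_2^{-1}+c_kw_\kappa w_\kappa^\top$ for some $c_k\ge0$. By (2) and (10),

$$1+c_k\,w_\kappa^\top A_2w_\kappa=e^{2r_1(Z^{(k)})}\to e^{2r_1}.$$

Hence $\Delta_K(Z^{(k)})\to\Delta(\kappa)=\Delta$. The case in which $A_1-\Delta$ is singular is symmetric.

*Case 3: the general case.* The set of $s\ge0$ with $\Delta^{-1}-su_2u_2^\top\succeq A_1^{-1}$ is a compact interval $[0,s_1]$. On this interval define $\Delta_s$ and $r_2(s)$ by

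$$\Delta_s^{-1}=\Delta^{-1}-su_2u_2^\top,\qquad\det\Delta_s=e^{-2(r_1+r_2(s))}\det K.$$

Both are continuous in $s$, and $\Delta\preceq\Delta_s\preceq A_1$ gives $0\le r_2(s)\le r_2$. Let $s$ be the largest point of $[0,s_1]$ at which $\Delta_s\preceq A_2(r_2(s))$. If $s=s_1$, then $A_1-\Delta_s$ is singular. Otherwise $A_2(r_2(s))-\Delta_s$ is singular, by maximality. Cases 1 and 2 therefore give

$$K\xrightarrow{\ (r_1,\,r_2(s))\ }\Delta_s.$$

If $s=0$ we are done. Otherwise apply a single pole of rate $r_2-r_2(s)$, at encoder 2, to a source of covariance $\Delta_s$. By Lemma 6 this adds a multiple of $u_2u_2^\top$ to $\Delta_s^{-1}$ and produces a matrix with determinant $\det\Delta$. That matrix is $\Delta$, by (2). Lemma 9 completes the proof. $\square$

### C Proof of Theorem 4

Let $S\sim N(0,K)$, let $Y_\gamma$ be as in Section 2, and put $K_\gamma=(K^{-1}+\gamma I)^{-1}=\operatorname{mmse}(S|Y_\gamma)$. Define

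$$G(V)=\int_0^\infty\big[K_\gamma-\operatorname{mmse}(S|V,Y_\gamma)\big]\,d\gamma.$$

The integrand is positive semidefinite, and $G(V')\preceq G(V)$ whenever $V'$ is a function of $V$. We will use the following identity for the matrix logarithm, valid for every $A\succ0$:

$$\int_0^\infty\big[K_\gamma-(A^{-1}+\gamma I)^{-1}\big]\,d\gamma=\log K-\log A.\tag{14}$$

To check it, subtract $(1+\gamma)^{-1}I$ from each term and diagonalize the two terms separately.

**Lemma 11** *Let $I(S;V)<\infty$.*

*(a) $\operatorname{tr}G(V)=2I(S;V)$.*

*(b) If $\operatorname{mmse}(S|V)\preceq A$ with $A\succ0$, then $G(V)\succeq\log K-\log A$.*

*(c) Suppose that $V-w^\top S-S$ is a Markov chain, with $w\ne0$. Let $A=(K^{-1}+j^*ww^\top)^{-1}$, where $j^*\ge0$ is chosen so that $\det A=e^{-2I(S;V)}\det K$. If $v$ is a unit eigenvector for the smallest eigenvalue of $A$, then*

$$v^\top G(V)\,v\ \ge\ v^\top(\log K-\log A)\,v.$$

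*Proof:* (a) Apply (3) to $S$, and to $S$ conditioned on $V$. The trace of the integral up to $\gamma$ equals

$$2I(S;Y_\gamma)-2I(S;Y_\gamma|V)=2I(V;Y_\gamma).$$

As $\gamma\to\infty$ this tends to $2I(V;S)$, by data processing and the lower semicontinuity of mutual information.

(b) Combine (4) and (14).

(c) Write $M_\gamma=\operatorname{mmse}(S|V,Y_\gamma)$. This matrix is nonsingular, since $I(S;V,Y_\gamma)<\infty$. We claim that

$$M_\gamma^{-1}=K^{-1}+\gamma I+j(\gamma)\,ww^\top\tag{15}$$

for a nondecreasing scalar function $j$.

Put $\zeta=w^\top S$, $h=w^\top K_\gamma w$ and $b=K_\gamma w/h$. By Gaussian regression, $S$ is the sum of $b\zeta$, a linear function of $Y_\gamma$, and a residual of covariance $K_\gamma-h\,bb^\top$ that is independent of $(\zeta,Y_\gamma)$. By the Markov condition, the residual is independent of $(\zeta,Y_\gamma,V)$. Hence

$$M_\gamma=K_\gamma-(h-m)\,bb^\top,\qquad m=\operatorname{mmse}(\zeta|V,Y_\gamma)>0.$$

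The Sherman–Morrison formula gives (15) with $j(\gamma)=1/m-1/h$. Next, observing $Y_{\gamma+\delta}$ is equivalent to observing $Y_\gamma$ together with a second observation of $S$, in independent noise, at signal-to-noise ratio $\delta$. So (4) gives $M_{\gamma+\delta}^{-1}\succeq M_\gamma^{-1}+\delta I$, and $j$ is nondecreasing.

By (15), $M_\gamma^{-1}=A^{-1}+\gamma I+(j(\gamma)-j^*)ww^\top$. Another use of the Sherman–Morrison formula yields

$$(A^{-1}+\gamma I)^{-1}-M_\gamma=c(\gamma)\,y_\gamma y_\gamma^\top,$$

where $y_\gamma$ is the unit vector along $(A^{-1}+\gamma I)^{-1}w$ and $c(\gamma)$ has the sign of $j(\gamma)-j^*$. Integrating and using (14),

$$G(V)-(\log K-\log A)=\int_0^\infty c(\gamma)\,y_\gamma y_\gamma^\top\,d\gamma.\tag{16}$$

The integral converges absolutely by (a). Taking traces gives $\int c=0$, by (a) and the choice of $j^*$. If $c=0$ almost everywhere, we are done. Otherwise $c$ takes both signs, so there is a $\gamma_0\in(0,\infty)$ with $c\le0$ below $\gamma_0$ and $c\ge0$ above it.

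Let $v=v_1,\ldots,v_L$ be an orthonormal eigenbasis of $A^{-1}$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_L$. Then

$$p(\gamma)\stackrel{\rm def}{=}(v^\top y_\gamma)^2=(v_1^\top w)^2\Big/\sum_k(v_k^\top w)^2\Big(\frac{\lambda_1+\gamma}{\lambda_k+\gamma}\Big)^2.$$

Each ratio in the denominator is nonincreasing in $\gamma$, so $p$ is nondecreasing. The quadratic form of (16) at $v$ is therefore

$$\int_0^\infty c(\gamma)p(\gamma)\,d\gamma=\int_0^\infty c(\gamma)\big[p(\gamma)-p(\gamma_0)\big]\,d\gamma\ge0.\qquad\square$$

*Proof of Theorem 4:* Let $\Delta_*\succ0$ attain $\Psi(\mathbf r,D)$. Put $\tilde S=\Delta_*^{-1/2}S$, and write $\tilde A=\Delta_*^{-1/2}A\Delta_*^{-1/2}$ for any matrix $A$. Set $A_0=D$ and $A_i=A_i(r_i)$ for $i\ge1$. We apply Lemma 11 to $\tilde S\sim N(0,\tilde K)$, and $G$ now refers to $\tilde S$.

The identity matrix maximizes $\log\det\Delta$ subject to $\Delta\preceq\tilde A_k$ for $0\le k\le L$. This convex program is strictly feasible. Its optimality conditions give matrices $\Lambda_k\succeq0$ with

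$$\sum_{k=0}^L\Lambda_k=I,\qquad(\tilde A_k-I)\Lambda_k=0.\tag{17}$$

Let $v$ be a unit vector in the range of $\Lambda_k$. Then $\tilde A_kv=v$, so $v^\top(\log\tilde A_k)v=0$. Since $\tilde A_k\succeq I$, the vector $v$ belongs to the smallest eigenvalue of $\tilde A_k$. We claim that

$$v^\top G(V)\,v\ge v^\top(\log\tilde K)\,v.\tag{18}$$

For $k=0$ this is Lemma 11(b). For $k\ge1$, we have $S_k=w^\top\tilde S$ with $w=\Delta_*^{1/2}u_k$. By (1), $\tilde A_k$ is exactly the matrix that Lemma 11(c) associates with $V_k$. That statement, together with $G(V)\succeq G(V_k)$, gives (18).

Apply (18) to the spectral decomposition of each $\Lambda_k$ and sum. By (17) and Lemma 11(a),

$$2I(S;V)=\sum_k\operatorname{tr}\big(\Lambda_kG(V)\big)\ \ge\ \sum_k\operatorname{tr}\big(\Lambda_k\log\tilde K\big)=\log\frac{\det K}{\det\Delta_*}.\qquad\square$$

### D Proof of the Converse Part of Theorem 1

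Let $L$ be arbitrary, and consider an $(n,\mathbf R)$-scheme with $\mathcal E\preceq D$. Let $T$ be uniform on $\{1,\ldots,n\}$ and independent of the source. Put

$$S=X_T,\qquad V=(T,X^{T-1},J),\qquad V_i=(T,X^{T-1},J_i).$$

Then $S\sim N(0,K)$ and $\operatorname{mmse}(S|V)\preceq D$. The vector $X_t-Ku_iX_{i,t}/K_{ii}$ is independent of $(X_i^n,X^{t-1})$, and its law does not depend on $t$. Hence $V_i-S_i-S$ is a Markov chain. By the chain rule,

$$r_i\stackrel{\rm def}{=}I(S;V_i)=\frac1nI(X^n;J_i)=\frac1nH(J_i)\le R_i,\qquad I(S;V)=\frac1nH(J)\le\sum_ir_i.$$

Theorem 4 now gives (7) with $\mathbf r$ in place of $\mathbf R$.

It remains to check that (7) is preserved when a rate increases. Let $\Delta$ attain $\Psi(\mathbf r,D)$, and define

$$(\Delta')^{-1}=\Delta^{-1}+\frac{e^{2R_i}-e^{2r_i}}{K_{ii}}\,u_iu_i^\top.$$

Then $\Delta'\preceq\Delta$ and $\Delta'\preceq A_i(R_i)$. Since $\Delta_{ii}\le e^{-2r_i}K_{ii}$, equation (2) gives $\det\Delta'\ge e^{-2(R_i-r_i)}\det\Delta$. Raising the rates one at a time proves (7) for $(\mathbf R,D)$.

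For an achievable pair, apply this to the rates $R_i+\varepsilon$ and the matrix $D+\varepsilon I$, and take a limit point of the maximizers as $\varepsilon\to0$. $\square$

### E Proofs of the Corollaries

*Proof of Corollary 2:* The achievable set is convex, by time sharing, and invariant under exchange of the two sources. The three losses are also invariant. We may thus take $R_1=R_2=R/2$ and $D$ exchange-invariant. The maximizer in (6) is unique, so it is exchange-invariant too.

Put $a=e^{-R}$. By Theorem 1 and scaling, it suffices to minimize each loss over the invariant matrices $\Delta\preceq A_1(R/2)$ with $\det\Delta=a^2\det K$. Their eigenvalues along $(1,1)$ and $(1,-1)$ can be written as $(1+\rho)aq$ and $(1-\rho)a/q$, with $q>0$.

We have $K^{-1/2}A_1(R/2)K^{-1/2}=I-(1-a)yy^\top$, where $y=K^{1/2}u_1$ has squared coordinates $(1\pm\rho)/2$ in this eigenbasis. The constraint on $\Delta$ therefore says that $aq<1$, $a/q<1$ and

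$$\frac{1+\rho}{1-aq}+\frac{1-\rho}{1-a/q}\le\frac2{1-a}.$$

Since $\tau=(1-a)/(1+a)$, the last inequality rearranges to $(1+\rho\tau)q+(1-\rho\tau)/q\le2$, that is, to $\eta\le q\le1$. The first two inequalities hold on this interval, because $a<\eta$.

The losses for the difference and the sum are $2(1-\rho)a/q$ and $2(1+\rho)aq$, and the average loss is half the trace. This gives the three formulas. The unconstrained minimum of the average loss occurs at $q=\sqrt{(1-\rho)/(1+\rho)}$. This point is at least $\eta$ exactly when $\tau\ge1/(1+\sqrt{1-\rho^2})$. $\square$

*Proof of Corollary 3:* Lemma 10 provides designs with $\mathbf r(Z)\to\mathbf R$. In Lemma 7, encoder $i$ is unchanged if the other encoder's poles are deleted, and the predictor then uses only the past of source $i$. By Lemma 6 its loss on source $i$ approaches $e^{-2r_i(Z)}K_{ii}$. The converse with $L=1$ shows that the limiting value is optimal. The second assertion is part of Lemma 7. $\square$

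## 6 Proof of the Result for Many Encoders

*Proof of the lower bound in (9):* With $S$ and $V$ as in Section 5.D, the maximum entropy bound gives

$$\sum_iR_i\ge I(S;V)\ge h(S)-\sum_ih(S_i|V)\ge\frac12\log\frac{\det K}{\prod_i\mathcal E_{ii}}.$$

*Proof of the upper bound in (9):* Call a step from $\Sigma$ to $\Sigma'$ *tight* if $\Sigma\xrightarrow{\ \mathbf r\ }\Sigma'$ for some $\mathbf r$ with $\sum_ir_i=\frac12\log(\det\Sigma/\det\Sigma')$. By Lemma 9, a succession of tight steps is tight. We show that if $\Sigma\succ0$ is not diagonal, then some tight step reduces the number of nonzero off-diagonal entries of its inverse.

We have $\sum_{i,j}\Sigma_{ij}(\Sigma^{-1})_{ij}=L$. Also $\Sigma_{ii}(\Sigma^{-1})_{ii}\ge1$, with equality for all $i$ only if $\Sigma$ is diagonal. Hence there are $i\ne j$ for which both $\Sigma_{ij}$ and $b=(\Sigma^{-1})_{ij}$ are nonzero. Relabel them as $1$ and $2$.

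Let $S\sim N(0,\Sigma)$, let $\bar S=(S_1,S_2)$ have covariance $\bar\Sigma$, and let $U=\bar S+N$. Here $N$ is Gaussian and independent of $S$, with

$$\operatorname{Cov}(N)^{-1}=\Omega=\begin{pmatrix}s&-b\\-b&s\end{pmatrix},\qquad s>|b|.$$

As $s\to\infty$, we have $I(N_1;N_2)\to0$ and $I(U_1;U_2)\to I(S_1;S_2)>0$. By (8), for large $s$ there are rates $0\le r_k\le I(S_k;U_k)$ with $r_1+r_2=I(\bar S;U)$. The matrix $\bar\Delta=\operatorname{mmse}(\bar S|U)$ lies below $\operatorname{mmse}(\bar S|U_k)$ for $k=1,2$. It therefore satisfies the hypotheses of Lemma 10 for the covariance $\bar\Sigma$, and so $\bar\Sigma\xrightarrow{\ (r_1,r_2)\ }\bar\Delta$.

Use the same designs for the $L$-dimensional source, leaving the other encoders empty. Write $S=\Phi\bar S+\xi$, with $\xi$ independent of $\bar S$. Then $\Delta_\Sigma(Z)=\Phi\Delta_{\bar\Sigma}(Z)\Phi^\top+\operatorname{Cov}(\xi)$. We obtain a step from $\Sigma$ to

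$$\Sigma'=\Phi\bar\Delta\Phi^\top+\operatorname{Cov}(\xi)=\operatorname{mmse}(S|U).$$

This step is tight, since $I(\bar S;U)=I(S;U)$. The matrix $(\Sigma')^{-1}$ is $\Sigma^{-1}$ with $\Omega$ added to its leading block. Its $(1,2)$ and $(2,1)$ entries vanish, and its other off-diagonal entries are unchanged.

At most $L(L-1)/2$ tight steps thus lead from $K$ to a diagonal matrix $D_0\succ0$. Let $d_0$ be its smallest diagonal entry. By Lemma 6, a single pole lowers any chosen diagonal entry of a diagonal covariance to any smaller positive value, in a tight step. So there is a tight step from $K$ to $\operatorname{diag}(\mathbf d)$ whenever $\max_id_i\le d_0$. Lemma 7 gives (9).

*Proof of the strict inequality:* Suppose that $K$ is not diagonal, and relabel so that $(K^{-1})_{12}\ne0$. Let $Y=(X_3^n,\ldots,X_L^n)$, and let $K_Y$ be the covariance of these components, with $\det K_Y=1$ if $L=2$. The conditional covariance $K'$ of the first two components given the others has nonzero correlation, and $\det K=\det K_Y\det K'$.

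For a code-book scheme,

$$n\sum_iR_i\ge I(Y;J)+H(J_1,J_2|Y),\qquad\frac1nI(Y;J)\ge\frac12\log\frac{\det K_Y}{\prod_{i\ge3}\mathcal E_{ii}}.\tag{19}$$

Given $Y=y$, the indices $J_3,\ldots,J_L$ are fixed. After the known conditional means are subtracted, the scheme becomes a two-encoder code-book scheme for the covariance $K'$, with some distortions $d_1(y),d_2(y)$. Repeating it over many blocks and applying Slepian–Wolf coding to its indices shows that

$$\frac1nH(J_1,J_2|Y=y)\ge R'_{\rm cb}(d_1(y),d_2(y)),$$

where $R'_{\rm cb}$ is the code-book sum rate for $K'$. This function is convex, by time sharing, so $\frac1nH(J_1,J_2|Y)\ge R'_{\rm cb}(\mathcal E_{11},\mathcal E_{22})$.

Now let $\mathcal E_{ii}\le d_i+\varepsilon$. Apply (5) to $K'$, after rescaling and, if necessary, changing the sign of one source. Substitute the result in (19) and let $\varepsilon\to0$. It follows that $R_{\rm cb}(\mathbf d)$ exceeds the right side of (9) by at least the second term of (5) for $K'$, which is positive. $\square$

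## 7 Future Directions

For three or more encoders we have proved the outer bound (7) and determined the sum rate at small distortions. The full region remains open, as does the question of whether linear predictor sets attain it. The CEO problem with feedforward of all past observations is a natural next case.

A second direction is a pair of Gaussian processes in which each depends on the past of the other. An encoder then cannot compute its own innovations, and the reduction of Section 3.D fails.

Finally, for finite alphabets it would be interesting to know which dependent test-channel noises the encoders can extract from the future of their sources.
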